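\documentclass[a4paper,leqno,12pt]{amsart}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,enumitem,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\Hd}{\dot H^1}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\sym}{\mathfrak{m}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\topc}{top}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
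\newtheorem{remark}[equation]{Remark}

\begin{document}

\title[Optimal depth for the Darcy operator]{The Optimal Depth of Heat-Layer Product Networks\\ for the Darcy Operator\\ on Tori of Dimension at Least Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hanrahan proved that heat-semigroup layers and pointwise products emulate the solution operator of $-\operatorname{div}(a\nabla u)=f$ to accuracy $\varepsilon$ in depth $O(\log(1/\varepsilon))$.
We ask how much of this depth is needed when width and weights are unrestricted and an affine combination of any number of channels is one operation.
On $\TT^d$, for every fixed $d\ge3$ and each of Hanrahan's coefficient classes of contrast greater than one, the least depth is of order $\sqrt{\log(1/\varepsilon)}$.
The lower bound allows arbitrary bounded functions of the Laplacian as layers.
It rests on an alternating sum of Taylor coefficients that vanishes for every shallow network and that, for the Darcy operator, detects the anisotropy of the homogenised coefficient.
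The upper bound uses high powers of the Fourier modes of $a$ as carrier waves, on which a radial multiplier can read directions; its constants depend on $d$.
Without the restriction to radial multipliers, depth $O(\log\log(1/\varepsilon))$ would suffice.
The saving does not extend to the general diffusion spaces of Hanrahan's theorem.
For every $K>0$ there are compact manifolds with spectral gap at least $1$, Ricci curvature at least $-K$ and dimension growing as $\varepsilon\to0$, on which the depth must be at least of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The question}
Write $G(a,f)$ for the mean-zero solution of $-\operatorname{div}(a\nabla u)=f$ on $\TT^d=(\RR/2\pi\ZZ)^d$, where $0<a_{\min}\le a\le a_{\max}$ and $\int f=0$, and put
\[
    \bar a=\tfrac12(a_{\min}+a_{\max}),\qquad q=\frac{a_{\max}-a_{\min}}{a_{\max}+a_{\min}},\qquad b=\frac a{\bar a}-1 .
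\]
Hanrahan \cite{Han26} approximates $G$ by networks that have no access to coordinates.
Their operations are finite sums of heat operators $\me^{-tL_0}$ with $L_0=-\Delta$, products of two channels, and affine combinations of channels.
Accuracy $\varepsilon$ in the energy norm is reached in depth $O(\log(1/\varepsilon))$, uniformly over $\norm f_{L^2}\le1$ and over either of the classes
\begin{equation}
    \label{eq:classes}
    b\in W^{2,\infty},\ \ \norm{\nabla b}_\infty+\norm{\Delta b}_\infty\le B,
    \qquad\text{or}\qquad
    \norm b_{A^{1+\theta}}\le B\quad(0<\theta\le1).
\end{equation}
Here $\norm b_{A^r}=\sum_\mu(1+\abs\mu)^r\abs{\hat b_\mu}$.
The same depth suffices, for the analogue of the first class, on strongly local Dirichlet spaces with a spectral gap and a curvature lower bound.

The logarithm counts the steps of a preconditioned iteration, as it does in \cite{KLM21,MS24}.
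A network with access to the entries of a stiffness matrix can do much better: it can sum the Neumann series by repeated squaring \cite{KPRS22}, which takes depth $O(\log\log(1/\varepsilon))$ when products are exact \cite{LSZ22}.
The standard lower bound, from the fact that depth $D$ gives polynomial degree at most $2^D$, is also doubly logarithmic.
We locate the networks of \cite{Han26} inside this exponential gap.

\subsection{The mechanism: the coefficient is the only compass}
A layer $\psi(L_0)$ sees the length of a frequency and nothing else.
When two modes $\mu,\mu'$ of $b$ are multiplied together, the network retains only $\abs\mu$, $\abs{\mu'}$ and $\mu+\mu'$.
In dimension three these data do not change when the first two coordinates of $\mu=(\alpha,j)$ and $\mu'=(\alpha',j')$ are exchanged, provided $\abs\alpha=\abs{\alpha'}$.
A term of order $n$ in $b$ escapes this symmetry only if its $n$ factors are multiplied into the data one after another, and that takes depth $n$.
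We show that the Darcy operator has a term of order $n$ that can be produced in no other way.

This obstruction is confined to small coefficients, since a network of high degree can imitate the missing term by terms of higher order.
If $\hat b_\mu$ is not too small, a high power of that mode is a usable carrier wave.
It moves a frequency $k$ to $k+N\mu$, whose length reveals $k\cdot\mu$.
With degree $2^D$ one can exploit all modes of amplitude above $2^{-cD}$ and build a preconditioner with contraction factor $2^{-cD}$.
After $D$ iterations the error is $2^{-cD^2}$.
Conversely, at amplitude $2^{-CD}$ the missing term of order $D$ has size $2^{-CD^2}$.
This is the origin of the square root.

\subsection{Results}
A \emph{network} may use any real bounded Borel function of $L_0$ as a layer; a \emph{heat network} uses finite exponential sums only.
\emph{Depth} counts all operations along a path, \emph{product depth} counts only the products, and \emph{size} is the total number of operations (Definition~\ref{def:network}).
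The projection onto mean-zero functions is $\Pi$.

\begin{thmA}[$\TT^d$, lower bound; Section~\ref{sec:lower}]
Let $d\ge3$, $0<a_{\min}<a_{\max}$, $B>0$ and $r\ge0$.
Let $\Net$ be a network of product depth $D$ and degree $P$ such that
\[
    \norm{\Pi\Net(a,f)-G(a,f)}_{L^2}\le\varepsilon
\]
for all real trigonometric polynomials $a,f$ with $a_{\min}\le a\le a_{\max}$, $\norm b_{A^r}\le B$, $\norm f_{A^r}\le1$ and $\int f=0$.
Then
\[
    \log\frac1\varepsilon\le C\,(D+1)\bigl(\log(P+2)+\log^2(D+2)\bigr),
\]
where $C$ depends only on $a_{\min}$, $a_{\max}$, $B$ and $r$.
\end{thmA}

Neither the width nor the weights appear in this bound.
The next theorem matches it with more restricted layers, a stronger norm and a larger class of inputs.

\begin{thmB}[$\TT^d$, upper bound; Section~\ref{sec:upper}]
Let $d\ge1$, $0<a_{\min}\le a_{\max}$, $B>0$ and $0<\varepsilon\le\delta\le\frac12$.
There is a heat network $\Net$ with
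\[
    \text{depth}\le C\Bigl(\log\frac1\delta+\frac{\log(1/\varepsilon)}{\log(1/\delta)}\Bigr),\qquad
    \text{size and degree}\le\delta^{-C}\log\frac1\varepsilon,
\]
such that $\norm{\Net(a,f)-G(a,f)}_{\Hd}\le\varepsilon$ whenever $a_{\min}\le a\le a_{\max}$, $\norm{\nabla b}_\infty\le B$, $\norm f_{L^2}\le1$ and $\int f=0$.
Here $C$ depends only on $d$, $a_{\min}$, $a_{\max}$ and $B$.
\end{thmB}

\begin{corollary}[The optimal depth]
\label{cor:optimal}
Fix $d\ge3$, $0<a_{\min}<a_{\max}$ and one of the classes \eqref{eq:classes}.
Consider heat networks with $\Hd$-error at most $\varepsilon$ over this class and the mean-zero unit ball of $L^2$, and put $\ell=\log(1/\varepsilon)$.
As $\varepsilon\to0$:
\begin{enumerate}[label=(\roman*)]
    \item the least depth is $\asymp\sqrt\ell$, and this order is attained with size $\exp(O(\sqrt\ell\,))=\varepsilon^{-o(1)}$;
    \item if $\log^2\ell\le\log P\le\sqrt\ell$, the least depth at degree at most $P$ is $\asymp\ell/\log P$.
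\end{enumerate}
\end{corollary}

The scheme of \cite{Han26} has degree $O(\ell)$.
By (ii), its depth is optimal for $d\ge3$, up to a factor $\log^2\ell$, among networks of degree $\ell^{O(1)}$.
In the generality of \cite[Theorem~B]{Han26} it is nearly optimal at every degree.

\begin{thmC}[curved spaces; Section~\ref{sec:curved}]
Let $K>0$, $B>0$ and $0<a_{\min}<a_{\max}$.
There is $C$ such that for every sufficiently large even $m$ there is a compact connected Riemannian manifold $X_m$ of dimension $m(m+3)/2$, with $\operatorname{Ric}\ge-K$ and spectral gap at least $1$, on which every network of product depth at most $m-2$ satisfies
\[
    \sup_{a,f}\ \norm{\Pi\Net(a,f)-G(a,f)}_{L^2}\ge m^{-Cm}.
\]
The supremum is over smooth $a,f$ with $a_{\min}\le a\le a_{\max}$, $\norm{\nabla b}_\infty+\norm{\Delta b}_\infty\le B$, $\norm f_{L^2}\le1$ and $\int f=0$.
Hence, as $\varepsilon\to0$, accuracy $\varepsilon$ on all the $X_m$ requires depth $\gtrsim\log(1/\varepsilon)/\log\log(1/\varepsilon)$ on one of them, even if the network may depend on the manifold.
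\end{thmC}

\subsection{What is new}
\begin{enumerate}[label=(\alph*)]
    \item \emph{Depth bounds beyond the degree.} The sharpness statement in \cite{Han26} concerns one error term of one block. Theorems~A and~C concern all networks made of the same primitives. They are exponentially stronger than what follows from degree counting, the method used for polynomial networks in, for example, \cite{KBK26}. The matrix--vector lower bounds of \cite{DEM26} count queries to a black box. They do not apply here, where the coefficient is an input and arbitrarily many operations run in parallel.
    \item \emph{A sharp price for isotropy.} Distance-based message passing is known to lose geometric information \cite{PC22,JBM23}, and depth hierarchies for symmetric algebraic circuits are studied in \cite{DDPS26}. For the Darcy operator we find the exact order of the loss: $\sqrt\ell$ against $O(\log\ell)$ (Remark~\ref{rem:nonradial}).
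    \item \emph{Sublogarithmic depth without coordinates.} Theorem~B improves the depth of \cite{Han26} on each fixed torus. It needs only Lipschitz coefficients.
\end{enumerate}
Several ingredients are borrowed.
The terms isolated in Section~\ref{subsec:darcy-test} come from the classical weak-contrast expansion of the effective conductivity \cite{Mil02}.
Lemma~\ref{lem:gram} is a Kronecker substitution.
Averaging over input-dependent frames, with weights that vanish where a frame degenerates, is an idea of \cite{PAB22,DLS24}; our task is to carry it out with scalar channels that cannot tell frames apart.
Section~\ref{sec:curved} uses a spin--orbit Hamiltonian of Rashba type and the Liouville transform.

\subsection{What is not claimed, and what the construction costs}
\emph{Model.} The only nonlinearity is the product, as in \cite{Han26}. The lower bounds do not cover non-polynomial activations.

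\emph{Dimension.} Theorem~A needs $d\ge3$. The constants of Theorem~B depend on $d$, whereas those of \cite{Han26} do not. Theorem~C needs $K>0$ and manifolds of growing dimension.

\emph{Cost.} A layer counts as one operation however many exponentials it contains, and so does an affine combination however many channels it has. We bound neither the number of exponentials nor the weights in Theorem~B, and we do not propose the construction as a floating-point algorithm.

\subsection{Organisation}
Section~\ref{sec:setting} fixes the model.
Sections~\ref{sec:lower}, \ref{sec:upper} and~\ref{sec:curved} prove Theorems~A, B and~C; Corollary~\ref{cor:optimal} is derived at the end of Section~\ref{sec:upper}.
Section~\ref{sec:conclusion} lists what remains open.
Appendix~\ref{app:aux} proves three elementary approximation lemmas.

\section{Networks and their Taylor coefficients}
\label{sec:setting}

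\subsection{Setting and notation}
The underlying space is $\TT^d$ or a compact connected Riemannian manifold, with normalised volume, and $L_0=-\Delta$ has spectral gap at least $1$.
We write $\norm\cdot$ for the $L^2$ norm and $R=L_0^{-1}\Pi$.
The space $\Hd$ consists of the mean-zero functions in $H^1$, with norm $\norm u_1=\norm{\nabla u}\ge\norm u$.
The operator $K_bu=-R\operatorname{div}(b\nabla u)$ satisfies $\norm{K_b}_{\LL(\Hd)}\le\norm b_\infty$, also for complex $b$, and as in \cite[Section~2.2]{Han26}
\begin{equation}
    \label{eq:neumann}
    G(a,f)=\bar a^{-1}(I+K_b)^{-1}Rf=\bar a^{-1}\sum_{j\ge0}(-K_b)^jRf .
\end{equation}
The series defines $G$ holomorphically for complex $b$ with $\norm b_\infty<1$.
On the torus $e_k(x)=\me^{ik\cdot x}$, $E_\lambda$ is the projection onto the frequencies with $\abs k^2=\lambda$, and $Q_M$ is the projection onto those with $\abs k\le M$.

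\begin{definition}[Networks; cf.\ {\cite[Section~2.1]{Han26}}]
\label{def:network}
A \emph{network} is a finite acyclic directed graph with inputs $a,f$, each of whose other vertices performs one of three operations:
\begin{enumerate}[label=(\roman*)]
    \item a layer $\psi(L_0)$ on one channel, with $\psi$ real, bounded and Borel;
    \item the product of two channels;
    \item an affine combination of any number of channels, with constant real coefficients.
\end{enumerate}
It is a \emph{heat network} if every $\psi$ is a finite sum $\sum_jc_j\me^{-t_j\lambda}$ with $t_j>0$.
Its \emph{size} is the number of operations.
Its \emph{depth} is the largest number of operations on a path, and its \emph{product depth} $D$ is the largest number of products on a path.
Its \emph{degree} $P\le2^D$ is its formal degree as a polynomial in $(a,f)$.
\end{definition}

Layers preserve all Sobolev spaces, so smooth inputs produce smooth channels.
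The same formulas define a network on complex inputs.

\subsection{From a uniform error to a mixed derivative}
Both lower bounds pass through the following consequence of Bernstein's inequality, proved in Appendix~\ref{app:aux}.

\begin{lemma}[Coefficient extraction]
\label{lem:extract}
Let $\Phi$ be holomorphic near the polydisc $\{\abs{s_j}\le2\rho\}\subset\mathbb C^N$, with $\abs\Phi\le A$ there.
Let $p$ be a polynomial of total degree at most $P'$, where $P'\ge N$, and suppose that $\abs{\Phi-p}\le\varepsilon$ on $[-\rho,\rho]^N$.
Then
\[
    \abs{\partial_1\cdots\partial_N(\Phi-p)(0)}\le(P'/\rho)^N\bigl(\varepsilon+A2^{-P'}\bigr).
\]
\end{lemma}

\section{Shallow networks miss the effective anisotropy: the lower bound}
\label{sec:lower}

Throughout this section $d\ge3$, $n=2m\ge4$ and $I=\{\pm1,\dots,\pm m\}$.
We build a linear functional on Taylor coefficients of order $n$, show that it annihilates shallow networks, and estimate it on $G$.

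\subsection{The test functional}
Let $\mathcal T$ be a network or $G$, regarded as a function of $(b,f)$.
For frequencies $(\mu_j)_{j\in I}$ and $k\ne0$, take $b=\sum_js_je_{\mu_j}$ and $f=s_0e_k$.
The coefficient of $s_0\prod_js_j$ in $\mathcal T$ is then a multiple of $e_{k+\sum\mu_j}$.
We call the factor the \emph{symbol} $\sym_{\mathcal T}((\mu_j);k)$.

Let $\varrho^2$ be the product of the first $\lceil\log_2n\rceil$ primes congruent to $1$ modulo $4$.
By the two-squares formula the circle of radius $\varrho$ contains at least $4n$ points of $\ZZ^2$, and none lies on an axis because $\varrho^2$ is not a square.
By the prime number theorem for progressions,
\begin{equation}
    \label{eq:radius}
    \log\varrho\le C\log^2n .
\end{equation}
Choose distinct lattice points $\alpha_j$, $j\in I$, on this circle with $\alpha_{-j}=-\alpha_j$, and let $x_j\ne0$ be the first coordinate of $\alpha_j$.
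For a permutation $\sigma$ of $I$ put
\[
    \omega_j^\sigma=(\alpha_{\sigma(j)},j)\in\ZZ^3,\qquad k_t=(1,0,t),
\]
padded with zeros if $d>3$.
Then $\sum_j\omega_j^\sigma=0$, and $\abs{\omega_j^\sigma}^2=\varrho^2+j^2$ does not depend on $\sigma$.
For integers $h\ge1$ and $t$ define
\begin{equation}
    \label{eq:test}
    \Lambda_{h,t}(\mathcal T)=\sum_\sigma\sgn(\sigma)\,\sym_{\mathcal T}\bigl((h\omega_j^\sigma)_{j\in I};k_t\bigr).
\end{equation}

\begin{lemma}[Shallow networks are annihilated]
\label{lem:annihilate}
If $\Net$ has product depth less than $n$, then $\Lambda_{h,t}(\Net)=0$ for all $h,t$.
\end{lemma}

\begin{proof}
Define \emph{tree expressions} recursively: $\psi(L_0)b$ and $\psi(L_0)f$ are tree expressions, and so is $\psi(L_0)(T_1T_2)$ if $T_1$ and $T_2$ are.
By induction over the operations, every channel is a constant plus a finite linear combination of tree expressions whose height is at most the product depth.
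Only trees with $n$ leaves $b$ and one leaf $f$ contribute to the symbol.
The symbol of such a tree is a sum, over the bijective labellings of its $b$-leaves by $I$, of
\begin{equation}
    \label{eq:tree}
    \prod_{\text{vertices }v}\psi_v\bigl(\abs{\text{sum of the frequencies of the leaves below }v}^2\bigr),
\end{equation}
where a leaf counts as lying below itself.

A binary tree with $n+1$ leaves and only one pair of sibling leaves has height $n$.
Our tree therefore has at least two such pairs, and one of them consists of two $b$-leaves.
Fix a labelling, and let $j,j'$ be the labels of this pair.
Replacing $\sigma$ by $\sigma\circ(j\,j')$ preserves $\abs{\omega_j^\sigma}$, $\abs{\omega_{j'}^\sigma}$, $\omega_j^\sigma+\omega_{j'}^\sigma$ and all other leaf frequencies.
It thus preserves \eqref{eq:tree} and reverses $\sgn(\sigma)$, so the sum over $\sigma$ vanishes.
\end{proof}

\subsection{The test functional on the Darcy operator}
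\label{subsec:darcy-test}
The sum $\Lambda_{h,t}(G)$ has $(n!)^2$ terms of both signs.
We let $h\to\infty$, which is the homogenisation limit, and then continue $k_t$ to the complex null vector $k_i$.
The terms that survive can be summed explicitly.
To return to a finite $h$ we use the next lemma, proved in Appendix~\ref{app:aux}.

\begin{lemma}[Extrapolation]
\label{lem:extrapolate}
Let $W$ be holomorphic near $\{\abs z\le12/h_0\}$, with $\abs W\le A$ there, and let $J\ge1$ be an integer with $\abs{W(0)}\ge4A2^{-J}$.
Then $\abs{W(1/(jh_0))}\ge\frac126^{-J}\abs{W(0)}$ for some $j\in\{1,\dots,J\}$.
\end{lemma}

\begin{proposition}
\label{prop:darcy-test}
There are integers $0\le t\le n$ and $n+1<h\le Cn^2\log^2n$ such that
\[
    \abs{\Lambda_{h,t}(G)}\ge\bar a^{-1}\exp(-Cn\log^2n),
\]
where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
\emph{Step 1 (a holomorphic function of $1/h$).}
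For a permutation $\sigma$ and an ordering $\pi\colon\{1,\dots,n\}\to I$, let $S_j=\sum_{l\le j}\omega^\sigma_{\pi(l)}$, so that $S_0=S_n=0$.
Put
\[
    W(t,z)=\sum_\sigma\sgn(\sigma)\sum_\pi\prod_{j=1}^n\frac{y_{j-1}\cdot y_j}{y_j\cdot y_j},\qquad
    y_j=\begin{cases}S_j+zk_t,&S_j\ne0,\\ k_t,&S_j=0,\end{cases}
\]
where the dot product is bilinear.
Let $0\le t\le n$ and $h>n+1\ge\abs{k_t}$, so that no frequency $p_j=k_t+hS_j$ vanishes.
We have $K_{e_\mu}e_p=\abs{p+\mu}^{-2}\,p\cdot(p+\mu)\,e_{p+\mu}$.
The product in $W$ is unchanged when one of $y_1,\dots,y_{n-1}$ is multiplied by a non-zero scalar, so at $z=1/h$ we may replace each $y_j$ by $p_j$.
Hence \eqref{eq:neumann} gives
\begin{equation}
    \label{eq:LambdaW}
    \Lambda_{h,t}(G)=\bar a^{-1}(1+t^2)^{-1}W(t,1/h).
\end{equation}
If $z$ is complex with $\abs z\le1/(4(n+1))$ and $S_j\ne0$, then $\abs{zk_t}\le\abs{S_j}/4$.
Thus $\abs{y_j\cdot y_j}\ge\frac7{16}\abs{S_j}^2$ and $\abs{y_j}^2\le\frac{25}{16}\abs{S_j}^2$.
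Each product is at most $\prod_j\abs{y_j}^2/\abs{y_j\cdot y_j}\le4^n$ in modulus.
So $W(t,\cdot)$ is holomorphic near this disc and bounded there by $A=4^n(n!)^2$.

\smallskip
\emph{Step 2 (the limit at a null vector).}
Set $z=0$, and let $\nu$ be the number of $j\in\{1,\dots,n\}$ with $S_j=0$.
The corresponding term of $W(t,0)$ is a polynomial in $t$ of degree at most $2\nu$, divided by $(1+t^2)^\nu$.
Two consecutive $S_j$ cannot both vanish.
Hence $\nu\le m$, with equality exactly when $S_j=0$ for all even $j$.
It follows that
\[
    Y(t)=(1+t^2)^mW(t,0)
\]
is a polynomial of degree at most $n$, and that only the terms with $\nu=m$ contribute to $Y(i)$.

In those terms $\pi$ lists the vectors $\omega_l^\sigma$ in opposite pairs.
By the third coordinate the pairs are $\{l,-l\}$, and by the first two $\sigma(-l)=-\sigma(l)$.
So $\sigma(l)=\epsilon_l\varsigma(l)$ for $1\le l\le m$, with signs $\epsilon_l$ and a permutation $\varsigma$ of $\{1,\dots,m\}$.
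Permuting the pairs is an even permutation of $I$, whence $\sgn(\sigma)=\prod_l\epsilon_l$.
For each such $\sigma$ there are $2^mm!$ admissible orderings, and each contributes
\[
    \prod_{l=1}^m\frac{(k_t\cdot\omega_l^\sigma)^2}{\abs{\omega_l^\sigma}^2}=\prod_{l=1}^m\frac{(\epsilon_lx_{\varsigma(l)}+tl)^2}{\varrho^2+l^2}
\]
times $\sgn(\sigma)$ to $Y(t)$.
Since $(x+tl)^2-(-x+tl)^2=4xtl$, summing over the signs and then over $\varsigma$ gives
\[
    Y(i)=2^m(m!)^2\prod_{l=1}^m\frac{4\,i\,l\,x_l}{\varrho^2+l^2},\qquad\text{so}\qquad\abs{Y(i)}\ge(\varrho^2+m^2)^{-m}.
\]

\smallskip
\emph{Step 3 (back to the lattice).}
Lagrange interpolation at $0,\dots,n$, with $\abs{i-l}\le l+1$, yields
\[
    \abs{Y(i)}\le\sum_{t=0}^n\frac{(n+1)!}{t!\,(n-t)!}\abs{Y(t)}\le(n+1)2^n\max_{t\in\{0,\dots,n\}}\abs{Y(t)}.
\]
By \eqref{eq:radius}, some $t\in\{0,\dots,n\}$ therefore has $\abs{W(t,0)}\ge\exp(-Cn\log^2n)$.
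Apply Lemma~\ref{lem:extrapolate} with $h_0=48(n+1)$ and $J=\lceil\log_2(4A/\abs{W(t,0)})\rceil\le Cn\log^2n$.
With $h=jh_0$, the claim follows from \eqref{eq:LambdaW}.
\end{proof}

\subsection{Proof of Theorem A}
Let $n$ be the least even integer greater than $\max\{D,n_0\}$, where the constant $n_0\ge2$ is fixed below.
Take $h,t$ from Proposition~\ref{prop:darcy-test}, and put
\[
    \rho=\frac{\min\{q,B,\frac14\}}{n\,(1+h\varrho+hm)^r},\qquad P'=\max\{P,n^2\}.
\]
Then $\log(1/\rho)\le C\log^2n$.
For a fixed $\sigma$ consider
\[
    b=\sum_{j\in I}s_j\cos(h\omega_j^\sigma\cdot x+\theta_j),\qquad f=s_0\cos(k_t\cdot x+\theta_0).
\]
For $s\in[-\rho,\rho]^{n+1}$ and all real phases, these inputs satisfy the conditions of the theorem.
For complex $\abs{s_j}\le2\rho$ we have $\norm b_\infty\le\frac12$ and $\norm f\le1$.

Multiply the Fourier coefficient of $G(a,f)$ at $k_t$ by $\me^{-i(\theta_0+\sum_j\theta_j)}$, average over the phases, and call the result $\Phi(s)$.
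Define $p(s)$ in the same way from $\Net$.
The averaging selects the exponential with the positive sign in each cosine.
So the mixed derivatives of $\Phi$ and $p$ at $0$ are $2^{-n-1}$ times the symbols in \eqref{eq:test}.
Lemma~\ref{lem:extract} applies with $A=2/\bar a$.
Summing over $\sigma$ and using Lemma~\ref{lem:annihilate}, we obtain
\[
    \abs{\Lambda_{h,t}(G)}\le n!\,(2P'/\rho)^{n+1}\bigl(\varepsilon+2^{1-P'}/\bar a\bigr).
\]
By Proposition~\ref{prop:darcy-test},
\[
    \varepsilon+2^{1-P'}/\bar a\ge\exp\bigl(-Cn(\log P'+\log^2n)\bigr).
\]
Since $P'\ge n^2$, the second term on the left is at most half of the right-hand side once $n_0$ is large enough.
Finally $n\le C(D+1)$, and the theorem follows. \qed

\section{Carrier waves from the coefficient: the upper bound}
\label{sec:upper}

In this section $a$ belongs to the Lipschitz class of Theorem~B, and constants depend on $d$, $a_{\min}$, $a_{\max}$ and $B$.

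\subsection{Band-limited arithmetic and the main proposition}
Fix a real radial $\chi\in C_c^\infty(\RR^d)$ supported in the unit ball, with $\chi(0)=1$.
Let $S_M$ be the layer with symbol $\chi(k/M)$.
It is convolution with a rescaled Schwartz function of integral one.
Hence, for $M\ge M_0\ge2$,
\begin{equation}
    \label{eq:smoothing}
    \norm{b-S_Mb}_\infty\le C/M,\qquad\norm{\nabla S_Mb}_\infty\le C,\qquad\norm{S_Mb}_\infty\le q':=\tfrac12(1+q).
\end{equation}
The inputs will enter the construction only through layers $S_M$ and $Q_M$.
All later channels are then trigonometric polynomials with a known bound on their spectrum.
On them every real function of $L_0$, including $L_0$ and $R$, acts as a layer whose symbol has finite support in $\{0,1,2,\dots\}$.
We use such layers until the end of the section, where they are replaced by exponential sums.
The product rule for the Laplacian gives
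\begin{equation}
    \label{eq:K-exact}
    K_\beta u=\tfrac12\bigl[\Pi(\beta u)+R(\beta\,L_0u-u\,L_0\beta)\bigr],
\end{equation}
so $K_\beta$ is applied exactly in bounded depth to band-limited $\beta$ and $u$.

\begin{proposition}[A preconditioner of bounded depth]
\label{prop:precond}
For every integer $M\ge M_0$ there are operators $T=T(a)\in\LL(\Hd)$ with
\[
    \norm T_{\LL(\Hd)}\le C,\qquad\norm{I-(I+K_b)T}_{\LL(\Hd)}\le C/M,
\]
which are computed in two stages by networks independent of $a$.
\begin{enumerate}[label=(\roman*)]
    \item A list of auxiliary channels is computed from $a$, in depth $O(\log M)$ and with size and degree $M^{O(1)}$.
    \item From these channels and a mean-zero trigonometric polynomial $g$ with any prescribed spectral bound, $Tg$ is computed in depth $O(1)$ and size $M^{O(1)}$. This stage adds $M^{O(1)}$ to the degree of $g$.
\end{enumerate}
\end{proposition}

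Sections~\ref{subsec:carriers}--\ref{subsec:applying} prove the proposition.
Put
\[
    \beta=S_Mb,\qquad\Omega=\{\mu\in\ZZ^d:0<\abs\mu\le M\},\qquad n=\Bigl\lceil\frac{\log M}{\log(1/q')}\Bigr\rceil,\qquad\rho=nM .
\]
Call a channel \emph{available} if it can be computed within the bounds of (i).
By repeated squaring, a polynomial of degree $M^{O(1)}$ in an available channel is available.

\subsection{Carriers}
\label{subsec:carriers}
The first lemma raises all modes of $\beta$ to a power without producing cross terms.

\begin{lemma}[Power sums]
\label{lem:powers}
Let $j\ge1$, and let $p$ be a real polynomial with $j+\deg p\le M^{O(1)}$.
Then $\sum_{\mu\in\Omega}p(\abs{\hat\beta_\mu}^2)\,\hat\beta_\mu^{\,j}\,e_{j\mu}$ is available.
\end{lemma}

\begin{proof}
Fix $1\le\lambda\le M^2$ and put $\Sigma_j=\sum_{\abs\mu^2=\lambda}\hat\beta_\mu^{\,j}e_{j\mu}$, so that $\Sigma_1=E_\lambda\beta$.
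Let $j,l\ge1$ and $\abs\mu^2=\abs{\mu'}^2=\lambda$.
Then $\abs{j\mu+l\mu'}^2=(j+l)^2\lambda$ exactly when $\mu'=\mu$, and $\abs{(j+l)\mu+l\mu'}^2=j^2\lambda$ exactly when $\mu'=-\mu$.
Since $\beta$ is real,
\[
    E_{(j+l)^2\lambda}(\Sigma_j\Sigma_l)=\Sigma_{j+l},\qquad
    E_{j^2\lambda}(\Sigma_{j+l}\Sigma_l)=\sum_{\abs\mu^2=\lambda}\abs{\hat\beta_\mu}^{2l}\hat\beta_\mu^{\,j}e_{j\mu}.
\]
The first identity computes $\Sigma_j$ in depth $O(1+\log j)$.
The second gives the monomials of $p$, and one affine combination sums over them and over $\lambda$.
\end{proof}

Put $Y=4\rho^2+1$ and $N_i=Y^{2^i-1}$ for $0\le i\le d$.
To a tuple $F=(\mu_1,\dots,\mu_r)\in\Omega^r$, $0\le r\le d$, assign the carrier frequency $\xi_F=\sum_{i=1}^rN_i\mu_i$.

\begin{lemma}[One length encodes a Gram matrix]
\label{lem:gram}
Fix $r$ and a sign.
For $F\in\Omega^r$ and $\nu\in\ZZ^d$ with $\abs\nu\le\rho$, the integer $\abs{\nu\pm\xi_F}^2$ determines the Gram matrix of $(\nu,\mu_1,\dots,\mu_r)$.
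Moreover $\abs{\xi_F-\xi_{F'}}\ge Y>2\rho$ for distinct $F,F'\in\Omega^r$.
\end{lemma}

\begin{proof}
With $\mu_0=\pm\nu$,
\[
    \abs{\nu\pm\xi_F}^2=\sum_{0\le i\le j\le r}(2-\delta_{ij})\,\mu_i\cdot\mu_j\;Y^{2^i+2^j-2}.
\]
The exponents are distinct, and the coefficients are integers in $[-2\rho^2,2\rho^2]$.
Expansions in base $Y$ with such digits are unique, which proves the first claim.
The same uniqueness, applied to each coordinate, shows that $\xi_F\ne\xi_{F'}$; both vectors lie in $Y\ZZ^d$.
\end{proof}

A \emph{frame} is a linearly independent tuple in $\Omega$, and the empty tuple is a frame.
For fixed $r$, consider channels $\sum_Fh_Fe_{\pm\xi_F}$, summed over frames of length $r$, where each $h_F$ has spectrum in $\{\abs\nu\le\rho\}$.
Lemma~\ref{lem:gram} provides two operations on them.
\begin{enumerate}[label=(C\arabic*)]
    \item \emph{Filtering.} One layer multiplies each Fourier coefficient $\hat h_F(\nu)$ by any prescribed real function of the Gram matrix of $(\nu,F)$.
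    \item \emph{Demodulation.} If the spectra of all $h_F$ and of all $h'_F$ lie in centred balls whose radii sum to at most $\rho$, then
    \[
        Q_\rho\Bigl[\Bigl(\sum_Fh_Fe_{-\xi_F}\Bigr)\Bigl(\sum_Fh'_Fe_{\xi_F}\Bigr)\Bigr]=\sum_Fh_Fh'_F .
    \]
\end{enumerate}

Let $J=\lceil M^{2d+2}\log(2N_d)\rceil$, let $p$ be the polynomial $(1-(1-s)^J)/s$, and set
\[
    u_F=\prod_{i=1}^r\hat\beta_{\mu_i}^{\,N_i},\qquad
    v_F=\prod_{i=1}^r\Bigl(\hat\beta_{-\mu_i}\,p(\abs{\hat\beta_{\mu_i}}^2)\Bigr)^{N_i},\qquad
    U_r=\sum_Fu_Fe_{\xi_F},\qquad V_r=\sum_Fv_Fe_{-\xi_F}.
\]
Both $U_r$ and $V_r$ are available.
Indeed, the corresponding sums over all of $\Omega^r$ are products of $r$ channels from Lemma~\ref{lem:powers}.
By Lemma~\ref{lem:gram}, one layer then deletes the linearly dependent tuples.

\subsection{A weighted average over frames}
Let $\beta_F$ be the part of $\beta$ with frequencies in $\spn F$, including the mean.
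It is a limit of averages of translates of $\beta$ along $(\spn F)^\perp$, so $\norm{\beta_F}_\infty\le q'$.
Put
\[
    A_F=\sum_{j=0}^{n-1}(-K_{\beta_F})^j,\qquad\norm{A_F}_{\LL(\Hd)}\le(1-q')^{-1}.
\]
Call $F$ \emph{good} if $\abs{\hat\beta_\mu}<M^{-d-1}$ for all $\mu\in\Omega\setminus\spn F$.
In that case $\norm{b-\beta_F}_\infty\le C/M$.
Since $I-(I+K_b)A_F=(-K_{\beta_F})^n+K_{\beta_F-b}A_F$, we get
\begin{equation}
    \label{eq:good}
    \norm{I-(I+K_b)A_F}_{\LL(\Hd)}\le C/M\qquad\text{for good }F.
\end{equation}

For a frame of length $r$ define
\[
    w_F=M^ru_Fv_F=M^r\prod_{i=1}^r\bigl(1-(1-\abs{\hat\beta_{\mu_i}}^2)^J\bigr)^{N_i}\in[0,M^r],
\]
and let $Z$ be the sum of $w_F$ over frames of all lengths.
The empty frame has weight one, so $1\le Z\le Z_*:=(d+1)(M\abs\Omega)^d$.

These weights concentrate on good frames.
If $F$ is not good, choose $\mu\in\Omega\setminus\spn F$ with $\abs{\hat\beta_\mu}\ge M^{-d-1}$.
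Then $(F,\mu)$ is a frame, and $(1-\abs{\hat\beta_\mu}^2)^J\le1/(2N_d)$ gives $w_{(F,\mu)}\ge\frac M2w_F$.
The map $F\mapsto(F,\mu)$ is injective, and therefore
\begin{equation}
    \label{eq:bad}
    \sum_{F\text{ not good}}w_F\le\frac2M\,Z .
\end{equation}

By (C2), the constant channel $Z=\sum_rM^rQ_\rho(U_rV_r)$ is available.
So is
\[
    \zeta=Z_*^{-1}\sum_{0\le j<\lceil Z_*\log M\rceil}(1-Z/Z_*)^j,\qquad\text{which satisfies}\qquad1-M^{-1}\le\zeta Z\le1 .
\]
Set $T_{\rm lo}=\zeta\sum_Fw_FA_F$.
From \eqref{eq:good} and \eqref{eq:bad},
\begin{equation}
    \label{eq:low}
    \norm{T_{\rm lo}}_{\LL(\Hd)}\le C,\qquad\norm{I-(I+K_b)T_{\rm lo}}_{\LL(\Hd)}\le C/M .
\end{equation}

\subsection{Applying the preconditioner in bounded depth}
\label{subsec:applying}
\emph{Precomputation.}
For $0<\abs k\le M$, define the \emph{type} of $k$ relative to $F$ as
\[
    \tau(F,k)=(\abs k^2,k\cdot\mu_1,\dots,k\cdot\mu_r)\in\ZZ^{r+1}\cap[-M^2,M^2]^{r+1}.
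\]
Given any $\tau=(\tau_0,\dots,\tau_r)$ in this box, let $\kappa\in\spn F$ be the vector with $\kappa\cdot\mu_i=\tau_i$ for $1\le i\le r$, and put
\[
    \lambda_{F,\tau}(\nu)=\tau_0+2\kappa\cdot\nu+\abs\nu^2 .
\]
If $\tau=\tau(F,k)$ and $\nu\in\spn F$, then $\lambda_{F,\tau}(\nu)=\abs{k+\nu}^2$.

Now let $h$ have spectrum in $\spn F$.
By \eqref{eq:K-exact}, $K_{\beta_F}(he_k)=(\mathcal K_{F,\tau(F,k)}h)\,e_k$.
Here $\mathcal K_{F,\tau}$ is composed as in \eqref{eq:K-exact} from multiplication by $\beta_F$ and $L_0\beta_F$ and from the Fourier multipliers
\[
    \lambda,\qquad\mathbf 1_{\lambda\ne0},\qquad\lambda^{-1}\mathbf 1_{\lambda\ne0},\qquad\text{evaluated at }\lambda=\lambda_{F,\tau}(\nu).
\]
This defines $\mathcal K_{F,\tau}$ for every $\tau$, whether or not it is the type of some $k$.
With $h_{F,\tau}=\sum_{j=0}^{n-1}(-\mathcal K_{F,\tau})^j1$ we obtain
\begin{equation}
    \label{eq:AF}
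    A_Fe_k=h_{F,\tau(F,k)}\,e_k .
\end{equation}
Every function formed in computing $h_{F,\tau}$ has spectrum in the ball of radius $(n-1)M$.

For fixed $\tau$, both $\lambda_{F,\tau}(\nu)$ and the condition $\nu\in\spn F$ depend only on the Gram matrix of $(\nu,F)$.
Moreover, $\beta_Fh$ is obtained from $\beta h$ by deleting the frequencies outside $\spn F$, and likewise for $L_0\beta_F$.
By (C1), a network of bounded size therefore applies $\mathcal K_{F,\tau}$ on all carriers at once.
Starting from $V_r$, and using $n=O(\log M)$, we conclude that the $M^{O(1)}$ channels
\[
    V_{r,\tau}=\sum_Fv_F\,h_{F,\tau}\,e_{-\xi_F}
\]
are available.

\smallskip
\emph{Low frequencies.}
Given $g$, form the products $U_r\cdot Q_Mg$.
For each $\tau$, one filter (C1) turns such a product into
\[
    g_{r,\tau}=\sum_Fu_F\Bigl(\sum_{0<\abs k\le M,\ \tau(F,k)=\tau}\hat g_ke_k\Bigr)e_{\xi_F}.
\]
By (C2) and \eqref{eq:AF},
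\[
    \zeta\sum_{r,\tau}M^rQ_\rho(V_{r,\tau}\,g_{r,\tau})=\zeta\sum_Fw_FA_FQ_Mg=T_{\rm lo}Q_Mg .
\]
This computation has the depth, size and degree stated in (ii).

\smallskip
\emph{High frequencies.}
The channel $y=\sum_{j=0}^{n-1}(-\beta)^j$ is available, and $\norm y_\infty+\norm{\nabla y}_\infty\le C$ by \eqref{eq:smoothing}.
For $g'=(I-Q_M)g$ we have $\norm{g'}\le\norm g_1/M$ and
\[
    (1+\beta)\nabla(yg')-\nabla g'=-(-\beta)^n\nabla g'+(1+\beta)\,g'\,\nabla y .
\]
The right-hand side has norm at most $C\norm g_1/M$.
Applying $-R\operatorname{div}$, a contraction from $L^2$ to $\Hd$, gives
\[
    \norm{(I+K_\beta)\Pi(yg')-g'}_1\le C\norm g_1/M .
\]
Since $\norm{\Pi(yg')}_1\le C\norm g_1$, the same estimate holds with $K_b$ in place of $K_\beta$.
Together with \eqref{eq:low}, this shows that
\[
    Tg=T_{\rm lo}Q_Mg+\Pi\bigl(y\,(I-Q_M)g\bigr)
\]
has all the properties in Proposition~\ref{prop:precond}. \qed

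\subsection{Proofs of Theorem B and of the corollary}
The passage to heat layers uses one more lemma from Appendix~\ref{app:aux}.

\begin{lemma}
\label{lem:heat}
If $\psi$ has finite support in $\{0,1,2,\dots\}$, then $\psi(L_0)$ is a limit of finite sums $\sum_jc_j\me^{-t_jL_0}$, $t_j>0$, in the operator norm from $L^2(\TT^d)$ to $H^s(\TT^d)$, for every $s$.
\end{lemma}

\begin{proof}[Proof of Theorem B]
Take $M=\lceil C_1/\delta\rceil$ and $M'=\lceil C_1/\varepsilon\rceil$ with $C_1$ large.
Put $\tilde b=S_{M'}b$ and $g=\bar a^{-1}RQ_{M'}f$.
By Proposition~\ref{prop:precond} and \eqref{eq:smoothing}, $\norm{I-(I+K_{\tilde b})T}_{\LL(\Hd)}\le\delta$.
Iterate
\[
    u_0=0,\qquad u_{j+1}=u_j+T\bigl(g-(I+K_{\tilde b})u_j\bigr).
\]
Each step multiplies the residual by $I-(I+K_{\tilde b})T$.
Hence $\norm{g-(I+K_{\tilde b})u_N}_1\le\delta^N/\bar a$ and $\norm{u_N}_1\le C$.
Replacing $\tilde b$ by $b$ and $g$ by $\bar a^{-1}Rf$ changes the residual by at most $C/M'$, so
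\[
    \norm{u_N-G(a,f)}_1\le C(\delta^N+1/M')\le\varepsilon/2
\]
for some $N=O(\log(1/\varepsilon)/\log(1/\delta))$.
The auxiliary channels are computed once.
By \eqref{eq:K-exact} and Proposition~\ref{prop:precond}, the depth is $O(\log M+N)$, and the size and degree are at most $NM^{O(1)}$.

Now replace every layer by an approximation from Lemma~\ref{lem:heat}, with $s>1+d/2$ so that $H^s$ is an algebra.
The inputs are bounded in $L^2$ and pass through a layer before they meet a product.
By induction over the finitely many operations, the output converges to $u_N$ in $H^s$, uniformly over the inputs.
A final factor $I-\me^{-tL_0}$ with $t$ large makes its mean exactly zero.
For sufficiently good approximations the total error is at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
Each class in \eqref{eq:classes} lies in the class of Theorem~B, and contains that of Theorem~A for $r=2$ with $B/2$ in place of $B$.
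For (i), Theorem~A and $P\le2^D$ give $\ell\le C(D+1)^2$.
The matching network is that of Theorem~B with $\delta=\exp(-\sqrt\ell\,)$.
For the lower bound in (ii) we may assume $D\le\ell$.
Then $\log^2(D+2)\le C\log P$, and Theorem~A gives $D+1\gtrsim\ell/\log P$.
For the upper bound take $\delta=P^{-1/(2C)}$, with $C$ from Theorem~B.
The degree is at most $\sqrt P\,\ell\le P$, and the depth is $O(\log P+\ell/\log P)=O(\ell/\log P)$.
\end{proof}

\begin{remark}[The role of isotropy]
\label{rem:nonradial}
Suppose that arbitrary Fourier multipliers were allowed, with complex channels stored as pairs of real ones.
One layer would then isolate a single mode of $b$ or $f$.
For the band-limited inputs $\tilde b$ and $Q_{M'}f$, the series \eqref{eq:neumann} truncated after $O(\ell)$ terms is a finite linear combination of products of $O(\ell)$ such modes.
Balanced trees compute these products in depth $O(\log\ell)$.
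The lower bound $\sqrt\ell$ is therefore caused by the radial symmetry of the layers.
\end{remark}

\section{Curved spaces: where high degree does not help}
\label{sec:curved}

We now build manifolds on which the coefficient is useless as a compass.
A layer will raise the degree in a Clifford algebra by at most one, and a channel computed from $a$ will not raise it at all.
The Darcy operator, however, has a component of top degree.
In this section $m\ge4$ is even, and constants depend on $K$, $B$, $a_{\min}$ and $a_{\max}$.

\subsection{The manifold}
Let $\gamma_0,\dots,\gamma_{m-1}$ be anticommuting Hermitian matrices of size $2^{m/2}$ with $\gamma_j^2=I$; see \cite[Chapter~I]{LM89}.
Their $2^m$ ordered products are orthonormal for the normalised trace $\operatorname{tr}$.
Let $\mathcal C_j$ be the span of the products of at most $j$ of them, and put $\topc(v)=\operatorname{tr}((\gamma_{m-1}\cdots\gamma_0)^*v)$.
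Then
\begin{equation}
    \label{eq:top}
    \topc|_{\mathcal C_{m-1}}=0,\qquad\topc\bigl((p_{m-1}\cdot\gamma)\cdots(p_0\cdot\gamma)\bigr)=\det(p_0,\dots,p_{m-1}).
\end{equation}

The $m(m+1)/2$ matrices $\Xi_\alpha\in\{i\gamma_j\}\cup\{\gamma_j\gamma_l:j<l\}$ satisfy $\Xi_\alpha^2=-I$.
They form an orthonormal basis, for a bi-invariant metric, of the Lie algebra of a compact connected group $\mathsf G\cong\mathrm{Spin}(m+1)$ of unitary matrices.
Let $Z_\alpha$ be the corresponding left-invariant vector fields, and write $Z_j$ for the field of $i\gamma_j$.

Put $g=c\,m^{-7}$ with a small $c=c(K)\in(0,1]$.
For a parameter $\sigma\in[2,3]$, to be chosen in Lemma~\ref{lem:mass}, define $\eta$ by
\[
    \sigma=g^2m+\eta\,\frac{m+1}{2m};\qquad\text{then }2\le\eta\le6 .
\]
Let $X_m=\TT^m\times\mathsf G$ carry the left-invariant metric for which the fields $m(\partial_j+gZ_j)$ and $\sqrt\eta\,Z_\alpha$ are orthonormal.
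The group is unimodular, so the normalised volume is Haar measure and
\[
    L_0=-m^2\sum_j(\partial_j+gZ_j)^2-\eta\sum_\alpha Z_\alpha^2 .
\]

\begin{lemma}
\label{lem:geometry}
If $c$ is small enough, then $X_m$ has spectral gap at least $1$ and $\operatorname{Ric}\ge-K$, for every $\sigma\in[2,3]$.
\end{lemma}

\begin{proof}
\emph{Gap.}
The Casimir operator $-\sum_\alpha Z_\alpha^2$ is scalar on each irreducible representation of $\mathsf G$.
On a non-trivial one, some $\Xi_\alpha$ has a non-zero eigenvalue, which lies in $i\ZZ$ because $\exp(2\pi\Xi_\alpha)=I$.
So the scalar is at least $1$, and the form $\int\sum_j\abs{\partial_ju}^2+\sum_\alpha\abs{Z_\alpha u}^2$ has gap at least $1$.
The form of $L_0$ dominates it, since $\eta\ge2$, $mg\le1$ and
\[
    m^2\abs{\partial_ju+gZ_ju}^2\ge\tfrac12m^2\abs{\partial_ju}^2-\abs{Z_ju}^2 .
\]

\emph{Curvature.}
Each bracket $[Z_\alpha,Z_{\alpha'}]$ is $0$ or $\pm2$ times a basis field.
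So the structure constants of the orthonormal frame are $O(1)$, and at fixed $\eta$ they differ by $O(mg)$ from their values at $g=0$.
At $g=0$ the metric is bi-invariant and $\operatorname{Ric}\ge0$.
For a left-invariant metric, each entry of $\operatorname{Ric}$ is a sum of $O((\dim X_m)^2)$ products of two structure constants, with bounded universal coefficients; for both facts see \cite{Mil76}.
As $\dim X_m\le m^2$, we get $\operatorname{Ric}\ge-C_0(\dim X_m)^3mg\ge-C_0c$ with an absolute $C_0$.
\end{proof}

\subsection{The Clifford degree of a network}
Write points of $X_m$ as $(x,U)$, and let linear operators act entrywise on matrix-valued functions.
For a matrix-valued $v(x)$ we have $Z_\alpha(Uv)=U\Xi_\alpha v$.
The entries of $Uv$ therefore have mean zero, and
\begin{equation}
    \label{eq:H}
    L_0(Uv)=m^2\,U\,Hv,\qquad\widehat{Hv}(p)=H(p)\hat v(p),\qquad H(p)=\abs p^2+\sigma+2g\,p\cdot\gamma .
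\end{equation}
Since $(p\cdot\gamma)^2=\abs p^2$, every function of $H(p)$ lies in $\mathcal C_1$.
Also $H(p)\ge\sigma-g^2\ge1$, and
\begin{equation}
    \label{eq:Hinv}
    H(p)^{-1}=\frac{\abs p^2+\sigma-2g\,p\cdot\gamma}{\mathcal Q(\abs p^2,\sigma)},\qquad\mathcal Q(\lambda,\sigma)=(\lambda+\sigma)^2-4g^2\lambda .
\end{equation}

\begin{lemma}
\label{lem:clifford}
Let $\Net$ have product depth $D$, let $a$ be a smooth function of $x$, and put $\Net'_af=\partial_t\Net(a,tf)|_{t=0}$.
Then $\Net'_a(Ue_p)=Uv$, where $v$ takes values in $\mathcal C_{D+1}$.
\end{lemma}

\begin{proof}
The smooth functions of $x$ form an algebra that is preserved by all layers.
So on the input $(a,0)$ every channel is a scalar function of $x$.
By the product rule, $\Net'_a$ is a finite linear combination of operators
\[
    \psi_0(L_0)\,h_1\,\psi_1(L_0)\cdots h_j\,\psi_j(L_0),\qquad j\le D,
\]
where the $h_l$ are multiplications by such functions.
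These multiplications preserve the property that $v$ takes values in $\mathcal C_l$.
By \eqref{eq:H}, a layer raises $l$ by at most one.
\end{proof}

\subsection{The top component of the Darcy operator}
Let $\mathbf e_0,\dots,\mathbf e_{m-1}$ be the standard basis of $\ZZ^m$, put $\mu_j=\mathbf e_j-\mathbf e_{j-1}$, and take
\[
    a=\bar a\,\me^{2\phi},\qquad\phi(x)=\sum_{j=1}^{m-1}s_j\cos(\mu_j\cdot x),\qquad\rho=c'm^{-3}.
\]
For functions of $x$ we have $\abs{\nabla\phi}=m\abs{\nabla_x\phi}$ and $\Delta\phi=m^2\Delta_x\phi$.
Hence, for a small constant $c'$, these coefficients are admissible in Theorem~C whenever $s\in[-\rho,\rho]^{m-1}$.

The Liouville transform reads $-\operatorname{div}(\me^{2\phi}\nabla u)=\me^\phi(L_0+m^2V)(\me^\phi u)$, with $V=\Delta_x\phi+\nabla_x\phi\cdot\nabla_x\phi$.
Thus
\begin{equation}
    \label{eq:liouville}
    G(a,Ue_{\mathbf e_0})=\bar a^{-1}m^{-2}\,Uv_s,\qquad v_s=\me^{-\phi}(H+V)^{-1}\bigl(\me^{-\phi}e_{\mathbf e_0}I\bigr).
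\end{equation}
Put $\Phi(s)=\topc(\hat v_s(\mathbf e_{m-1}))$.
For complex $\abs{s_j}\le2\rho$ and small $c'$ we have $\norm\phi_\infty,\norm V_\infty\le\frac12$.
So $\Phi$ is holomorphic near this polydisc and bounded there by an absolute constant.

\begin{lemma}
\label{lem:mass}
There is $\sigma\in[2,3]$ for which $\abs{\partial_1\cdots\partial_{m-1}\Phi(0)}\ge m^{-Cm}$.
\end{lemma}

\begin{proof}
Expand $(H+V)^{-1}$ in powers of $V$.
A term with $j$ factors $V$ contains $j+1$ factors $H^{-1}$, so it contributes to $\Phi$ only if $j\ge m-1$.
Since $V$ vanishes at $s=0$, the mixed derivative comes from $j=m-1$ alone.
In that term $\me^{-\phi}$ is replaced by $1$, and each $-V$ by its linear part $\sum_js_j(e_{\mu_j}+e_{-\mu_j})$.
The $\mu_j$ are linearly independent with sum $\mathbf e_{m-1}-\mathbf e_0$, so only the exponentials $e_{\mu_j}$ contribute.

For a permutation $\pi$ of $\{1,\dots,m-1\}$ let $p_j=\mathbf e_0+\sum_{l\le j}\mu_{\pi(l)}$.
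Then $\det(p_0,\dots,p_{m-1})=\sgn(\pi)$, and \eqref{eq:top} and \eqref{eq:Hinv} give
\begin{equation}
    \label{eq:mixed}
    \partial_1\cdots\partial_{m-1}\Phi(0)=\Bigl(\frac{2g}{\mathcal Q(1,\sigma)}\Bigr)^m\Psi(\sigma),\qquad
    \Psi(\sigma)=\sum_\pi\sgn(\pi)\prod_{j:\ \abs{p_j}\ne1}\frac{\mathcal Q(1,\sigma)}{\mathcal Q(\abs{p_j}^2,\sigma)} .
\end{equation}
The coordinates of $p_j$ sum to $1$, so $\abs{p_j}^2$ is odd.
It equals $1$ exactly when $\{\pi(1),\dots,\pi(j)\}=\{1,\dots,j\}$.
The product in $\Psi$ is therefore empty for the identity and for no other permutation.

Regard $\sigma$ as a complex variable in the disc $\abs{\sigma-2}\le4$.
There $\abs{\mathcal Q(1,\sigma)}\le50$.
Since $g\le\frac1{10}$, we also have $\abs{\mathcal Q(\lambda,\sigma)}\ge(\lambda-2-\frac15\sqrt\lambda)^2\ge\frac14$ for $\lambda\ge3$.
So $\Psi$ is holomorphic near the disc and bounded there by $A=m!\,200^m$.
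At $\sigma_*=2g-1$ we have $\mathcal Q(1,\sigma_*)=0$, and hence $\Psi(\sigma_*)=1$.
The two-constants theorem \cite[Section~4.3]{Ran95} gives
\[
    1=\abs{\Psi(\sigma_*)}\le\Bigl(\max_{[2,3]}\abs\Psi\Bigr)^{\omega}A^{1-\omega},
\]
where $\omega$ is the harmonic measure of $[2,3]$ at $\sigma_*$ in the disc slit along $[2,3]$.
As $\sigma_*\in[-1,-\frac45]$, $\omega$ is bounded below by a positive absolute constant.
Hence $\max_{[2,3]}\abs\Psi\ge m^{-Cm}$, and \eqref{eq:mixed} concludes the proof.
\end{proof}

\subsection{Proof of Theorem C}
Fix $\sigma$ as in Lemma~\ref{lem:mass}.
This determines $X_m$, which has the required geometry by Lemma~\ref{lem:geometry}.
Let $\Net$ have product depth $D\le m-2$ and error at most $\varepsilon$.
For admissible $a$ and $f$, the polynomial $t\mapsto\Pi\Net(a,tf)-tG(a,f)$ has degree at most $2^D$ and norm at most $\varepsilon$ on $[-1,1]$.
Bernstein's inequality \eqref{eq:bernstein} gives
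\[
    \norm{\Pi\Net'_af-G(a,f)}\le2^D\varepsilon\norm f .
\]
This linear estimate extends to complex $f$, and entrywise to matrix-valued $f$ with the normalised Hilbert--Schmidt norm.

Take $f=Ue_{\mathbf e_0}$, which has norm one.
By Lemma~\ref{lem:clifford}, $\Net'_af$ has no top component.
So \eqref{eq:liouville} yields $\abs{\Phi(s)}\le\bar am^22^m\varepsilon$ on $[-\rho,\rho]^{m-1}$.
Lemma~\ref{lem:mass}, and Lemma~\ref{lem:extract} with $p=0$ and $P'=m^2$, now give
\[
    m^{-Cm}\le(m^2/\rho)^{m-1}\bigl(\bar am^22^m\varepsilon+C2^{-m^2}\bigr).
\]
For large $m$ the last term is negligible, and $\varepsilon\ge m^{-C'm}$.
For the final assertion of the theorem, take the largest even $m$ with $m^{-C'm}>\varepsilon$. \qed

\section{Conclusions and limitations}
\label{sec:conclusion}

On a fixed torus of dimension at least three, the depth of \cite{Han26} can be reduced to its square root and, up to constants, no further.
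The reduction needs networks of high degree, which turn the coefficient into a system of coordinates.
Under a spectral gap and a negative lower bound on the Ricci curvature alone, at most a factor of order $\log\log(1/\varepsilon)$ can be saved.

Four questions are left open.
For $d=2$ the exchange of coordinates used in Lemma~\ref{lem:annihilate} is not available, and we do not know whether Theorem~B is sharp.
For a single network that must work on all tori, the least depth lies between the orders $\sqrt{\log(1/\varepsilon)}$ and $\log(1/\varepsilon)$.
We do not know whether Theorem~C holds with $K=0$, or without the iterated logarithm.
Finally, we do not know whether the depth of Theorem~B can be reached with weights polynomial in $1/\varepsilon$.

\appendix

\section{Three approximation lemmas}
\label{app:aux}

We use Bernstein's inequality at the centre of an interval \cite[Section~5.1]{BE95}: a polynomial $p$ of degree at most $P$ satisfies
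\begin{equation}
    \label{eq:bernstein}
    \abs{p'(0)}\le\frac P\rho\max_{[-\rho,\rho]}\abs p .
\end{equation}
By applying real linear functionals, it extends to polynomials with values in a normed space.

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
By Cauchy's estimate, the homogeneous part of $\Phi$ of degree $j$ is at most $A2^{-j}$ in modulus on $[-\rho,\rho]^N$.
So the Taylor polynomial $\Phi_{P'}$ of total degree $P'$ satisfies $\abs{\Phi_{P'}-p}\le\varepsilon+A2^{-P'}$ there.
Since $P'\ge N$, it has the same mixed derivative at $0$ as $\Phi$.
Apply \eqref{eq:bernstein} to $\Phi_{P'}-p$ once in each variable.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:extrapolate}]
Let $z_j=1/(jh_0)$, and let $p$ be the Taylor polynomial of $W$ of degree $J-1$.
Cauchy's estimate gives $\abs{W(z_j)-p(z_j)}\le2A\,12^{-J}$.
By Lagrange interpolation, $W(0)=p(0)=\sum_jp(z_j)\prod_{l\ne j}\frac j{j-l}$.
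The moduli of these weights have sum
\[
    \sum_{j=1}^J\frac{j^{J-1}}{(j-1)!\,(J-j)!}\le\frac{2^{J-1}J^J}{J!}\le6^J .
\]
Hence $\abs{W(0)}\le6^J\max_j\abs{W(z_j)}+2A2^{-J}$, and the last term is at most $\frac12\abs{W(0)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heat}]
The function that sends $\me^{-\lambda}$ to $\me^\lambda\psi(\lambda)$ and $0$ to $0$ is continuous on the compact set $\{0\}\cup\{\me^{-\lambda}:\lambda=0,1,2,\dots\}$.
By Weierstrass' theorem, for every $\eta>0$ there is a polynomial $p$ with
\[
    \abs{\me^{-\lambda}p(\me^{-\lambda})-\psi(\lambda)}\le\eta\,\me^{-\lambda}\qquad(\lambda=0,1,2,\dots).
\]
The corresponding operators differ by at most $C_s\eta$ as maps from $L^2$ to $H^s$.
\end{proof}

\end{document}
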